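# On the Effective Sample Size of Graph-Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much can be learned from a sample whose dependencies are described by a graph. Standard guarantees rest on Janson's inequality, which divides the sample size $n$ by the fractional chromatic number. They never credit the sample with more examples than the independence number $\alpha$. We ask whether this loss is necessary, and show that the answer differs between the two usual definitions of a dependency graph. Under the weak definition, Janson's constant is optimal on every graph and the effective sample size is $\alpha$, both up to logarithmic factors. Under the strong definition, both statements fail. We exhibit graphs on which Janson's constant is too large by a factor of order $n^{1/3}$, and on which Empirical Risk Minimisation (ERM) performs as if it had on the order of $\alpha^2$ independent examples. The gain is always polynomially bounded: no graph has effective sample size above $O(\alpha^3\ln^5 n)$.

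## 1 Introduction

Training examples are often dependent. They may share a user, lie close together in space, or be linked in a network. It is usually easier to say which examples are independent than to measure how strongly the others interact, and a dependency graph records exactly this information (Zhang and Amini, 2022).

The main tool in this setting is the inequality of Janson (2004). It splits the sample into independent sets and pays a factor equal to the fractional chromatic number, $\chi_f$. Since $n/\chi_f\le\alpha$, the resulting guarantees are no better than those obtained by keeping a largest independent set and discarding everything else.

This is known to be optimal for a disjoint union of cliques, because each clique may hold copies of a single example. On other graphs, copying proves little. For almost every graph on $n$ vertices, it shows only that the sample is worth at most about $n/\ln n$ independent examples, while the chromatic bound certifies about $\ln n$. To our knowledge, it has remained open whether the chromatic bound is essentially optimal graph by graph.

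In this paper we answer the question for both definitions of a dependency graph. Our contributions are as follows:

- For weak dependency graphs, we determine the optimal constant in Janson's inequality and the effective sample size on every graph, up to logarithmic factors. The chromatic bound is optimal.
- For strong dependency graphs, we show that it is not. We determine the minimax excess risk, up to constants, on an explicit family of graphs. ERM attains a rate of $n^{-1/3}$ there, whereas the chromatic bound gives at best $n^{-1/6}$.
- We prove that the effective sample size of any strong dependency graph is $O(\alpha^3\ln^5 n)$. For almost every graph, this lowers the limit from about $n/\ln n$ to a polylogarithm.

## 2 Related Work

Janson's decomposition underlies Rademacher bounds (Usunier et al., 2005) and PAC-Bayes bounds (Ralaivola et al., 2010) for dependent data, as well as bounds for dependence that decays with graph distance (Abélès et al., 2024). Zhang et al. (2019) use the strong definition to obtain concentration for general Lipschitz functions. These works provide upper bounds on the error.

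Better bounds are known under a more restrictive model, in which examples are functions of independent latent variables and each latent variable affects few examples (Finner, 1992; Gavinsky et al., 2015). Wang et al. (2017) show that in this model one can do much better than keeping an independent set. Our Theorem 4 shows that a dependency graph alone cannot support such guarantees. Theorem 3 shows that it can still support a quadratic gain.

Shearer (1985) determined, for every dependency graph, the smallest possible probability that no event in a family occurs. That answer is the same under both definitions (see Scott and Sokal, 2005). We need the largest possible probability, and here the definitions separate.

Our proofs borrow several tools. The graphs in Theorem 3 are a product version of the Ramsey graphs of Nagy (1972). Theorem 4 uses a fingerprint procedure in the style of the container method (Kleitman and Winston, 1982). The procedure is guided by counts of independent sets, an idea found in Campos and Samotij (2024). We combine it with Poisson laws of signed intensity, whose real-valued counterparts are studied by Lindner et al. (2018).

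## 3 Learning with a Dependency Graph

**Dependency graphs.** Let $G$ be a graph with vertex set $V$ of size $n\ge2$. We write $\Gamma(v)$ for the neighbours of $v$, and $\Gamma(S)=\bigcup_{v\in S}\Gamma(v)$. For $W\subseteq V$, let $\alpha(W)$ be the largest size of an independent subset of $W$, and let $Z(W)$ be the number of such subsets, counting the empty one. Then $Z(W)\le(n+1)^{\alpha(W)}$. We abbreviate $\alpha=\alpha(V)$.

A random vector $(X_v)_{v\in V}$ is

- *weakly $G$-dependent* if each $X_v$ is independent of $(X_u)_{u\notin\Gamma(v)\cup\{v\}}$;
- *strongly $G$-dependent* if $(X_v)_{v\in S}$ and $(X_v)_{v\in T}$ are independent whenever $S$ and $T$ are disjoint and no edge joins them.

Janson (2004) uses the first definition, while Zhang et al. (2019) and Zhang and Amini (2022) use the second. The second implies the first. Under either, the variables on an independent set are mutually independent. Both are preserved by applying functions coordinatewise and by pairing up independent $G$-dependent vectors. A subscript $\ast\in\{w,s\}$ indicates which definition is in use.

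The *Hoeffding constant* $h_\ast(G)$ is the least $h$ such that
$$\ln\mathbb E\exp\Big(\sum_v(X_v-\mathbb EX_v)\Big)\le\frac h8\sum_vc_v^2$$
whenever $X$ is $G$-dependent and each $X_v$ takes values in an interval of length $c_v\ge0$.

**Theorem 1** (Janson, 2004, proof of Theorem 2.1). *For every graph, $h_s(G)\le h_w(G)\le\chi_f(G)$.*

**From concentration to learning.** A learner receives a $G$-dependent sample $\mathcal S=((x_v,y_v))_{v\in V}$, in which every example has the same marginal distribution $P$. Labels lie in $\{-1,1\}$, and $L_P(f)$ denotes the zero–one risk. The minimax excess risk for classes of at most $N$ classifiers is
$$M_\ast(G,N)=\sup_{|\mathcal F|\le N}\ \inf_{\mathcal A}\ \sup_{\text{law of }\mathcal S}\Big\{\mathbb E\,L_P(\mathcal A(\mathcal S))-\min_{f\in\mathcal F}L_P(f)\Big\}.$$
The algorithm $\mathcal A$ knows $G$, may be randomised, and may output classifiers outside $\mathcal F$.

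With $n$ independent examples, learning to a fixed accuracy is possible until $\ln N$ is of order $n$. We therefore define the *effective sample size* as
$$n_\ast(G)=\ln\min\{N: M_\ast(G,N)\ge1/8\}.$$

Let $\hat L$ be the empirical risk and $\hat f$ its minimiser over $\mathcal F$. The maximal inequality for sub-Gaussian variables gives
$$\mathbb E\,L_P(\hat f)-\min_{f\in\mathcal F}L_P(f)\le\mathbb E\max_{f\in\mathcal F}\big(L_P(f)-\hat L(f)\big)\le\sqrt{\frac{h_\ast(G)\ln N}{2n}}.\tag{1}$$
Substituting Theorem 1 yields the *chromatic bound*. Running ERM on a largest independent set instead gives $\sqrt{\ln N/(2\alpha)}$, so
$$\alpha/32\le n_w(G)\le n_s(G).\tag{2}$$

## 4 Can One Do Better Than the Chromatic Bound?

Our impossibility results reduce to a question about coins: how likely can it be that $G$-dependent fair coins all land heads?

**Lemma 1.** *Suppose that $\xi\in\{-1,1\}^V$ is $G$-dependent in the sense $\ast$, that every $\xi_v$ has mean zero, and that $\Pr(\xi=\mathbf 1)=\rho>0$. Then*
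$$M_\ast(G,N)\ge\frac12-\frac1{2\sqrt{N\rho}},\qquad n_\ast(G)\le\ln\frac3\rho,\qquad h_\ast(G)\ge\frac{n}{2\ln(1/\rho)}.$$

Appendix A contains the proof. The hard learning problems it constructs are noiseless.

### 4.1 The Weak Dependence Setting

**Theorem 2.** *For every graph,*
$$\frac{\chi_f(G)}{2\ln^2(en)}\le h_w(G)\le\chi_f(G)\qquad\text{and}\qquad\frac\alpha{32}\le n_w(G)\le\alpha\ln(n+1)+\ln3.$$
*Moreover, there are arbitrarily large graphs with $\alpha=2$ and $n_w(G)\ge\frac13\ln n-O(1)$.*

We prove this in Appendix B.

**Discussion.** No graph parameter can replace $\chi_f$ in Janson's inequality and gain more than logarithmic factors, even on a single family of graphs. Likewise, no algorithm can handle substantially more complex classes than one that keeps only a largest independent set. The last statement shows that the logarithm in the bound on $n_w$ is needed.

The threshold $1/8$ plays no special role, since the lower bound on the risk tends to $1/2$ as $N$ grows past $(n+1)^\alpha$. Note that $n_w$ locates the complexity at which learning fails. It does not determine the rate for much smaller classes.

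### 4.2 The Strong Dependence Setting

#### 4.2.1 The Excess Risk of ERM

For $t\ge2$, let $G_t$ have vertex set $\{1,\dots,t\}^3$, with two triples adjacent when they agree in exactly one coordinate. Here $n=t^3$.

**Theorem 3.** *The graph $G_t$ has $\alpha\le3t$ and $\chi_f\ge t^2/3$, but*
$$t\le h_s(G_t)\le17t.$$
*There is a universal constant $c>0$ such that, for all $N\ge2$,*
$$c\min\Big\{1,\frac{\sqrt{\ln N}}t\Big\}\le M_s(G_t,N)\le\frac{3\sqrt{\ln N}}t.$$
*The upper bound is attained by ERM on the whole sample. Furthermore, $n_s(G_t)=\Theta(t^2)$.*

We prove this in Appendix C.

**Discussion.** The graph certifies at most $3t$ independent examples, yet ERM behaves as though it had on the order of $t^2$. It does not need to know the graph to do so. By Theorem 2, $n_w(G_t)=O(t\ln t)$, so the two definitions of dependence lead to polynomially different effective sample sizes on the same graph.

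The gain comes from sampling at two levels. Each permutation of $\{1,\dots,t\}$ selects $t$ mutually non-adjacent cliques of size $t$. Any particular clique might hold copies of one example. However, there are too many cliques for this to happen to most of them at once, and a typical clique is worth on the order of $t$ examples. Strong dependence lets us add these contributions across the selected cliques.

#### 4.2.2 A Lower Bound on the Minimax Excess Risk

One might hope to iterate this idea and learn complex classes on graphs with very small independent sets. The next result rules this out.

**Theorem 4.** *There is a universal constant $C$ such that every graph carries a strongly $G$-dependent vector $\xi$ of mean-zero signs with*
$$\Pr(\xi=\mathbf 1)\ge\exp(-C\alpha^3\ln^5n).$$
*Consequently, $n_s(G)=O(\alpha^3\ln^5n)$ and $h_s(G)=\Omega\big(n/(\alpha^3\ln^5n)\big)$.*

We prove this in Appendix D.

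**Discussion.** Together with (2), this shows that the effective sample size and the independence number are polynomially related on every graph, up to logarithms.

Almost every graph has no clique or independent set larger than $2\log_2n$. On such a graph, suppose the examples are built from independent latent variables, each shared within a clique. Finner's inequality then gives a Hoeffding constant of $O(\ln n)$, and hence an effective sample size of $\Omega(n/\ln n)$. In contrast, Theorem 4 gives $n_s(G)=O(\ln^8n)$ and $h_s(G)=\Omega(n/\ln^8n)$. Janson's constant is therefore nearly optimal on almost every graph, but no construction of this latent-variable form can show it.

## 5 Conclusion

Whether the chromatic bound is optimal depends on what a dependency graph is taken to mean. If it only separates each example from its non-neighbours, the bound is optimal on every graph up to logarithms. If it also separates non-adjacent groups of examples, a sample can be worth quadratically more than its largest independent set, and ERM obtains this gain unaided. We have shown that the gain is at most cubic, up to logarithms. We have not determined the worst-case exponent, which lies between two and three.

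## A Proof of Lemma 1

Let $\mathcal F$ consist of the $N$ coordinate functions on $\{-1,1\}^N$. Let $P_j$ be the distribution under which $x$ is uniform and $y=x_j$. The best risk in $\mathcal F$ is zero under each $P_j$.

Given $j$, generate a sample as follows. Draw independent uniform labels $y_v$. Set $\xi^{(j)}=\mathbf 1$, and let the vectors $\xi^{(l)}$ for $l\ne j$ be independent copies of $\xi$, independent of the labels. Put $x_{v,l}=y_v\xi_v^{(l)}$. The sample is $G$-dependent in the same sense as $\xi$, and each example has distribution $P_j$.

Now draw $j$ uniformly. The sample determines every $\xi^{(l)}$, and hence the set $J=\{l:\xi^{(l)}=\mathbf 1\}$. If $\mu$ is the law of $\xi$, the likelihood of $j$ is
$$2^{-n}\rho^{-1}\,\mathbf 1[j\in J]\prod_{l=1}^N\mu(\xi^{(l)}).$$
The posterior is therefore uniform on $J$. By Cauchy–Schwarz, any classifier $g$ has posterior expected risk
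$$\frac12-\frac12\mathbb E_x\Big[g(x)\frac1{|J|}\sum_{l\in J}x_l\Big]\ge\frac12-\frac1{2\sqrt{|J|}}.$$
Since $|J|-1$ is binomial with parameters $N-1$ and $\rho$,
$$\mathbb E\frac1{|J|}=\frac{1-(1-\rho)^N}{N\rho}\le\frac1{N\rho}.$$
Jensen's inequality gives the first claim. Taking $N=\lceil2/\rho\rceil\le3/\rho$ makes the bound exceed $1/8$, which gives the second.

For the third, write $h=h_\ast(G)$. For every $\lambda>0$,
$$\lambda n+\ln\rho\le\ln\mathbb E\,e^{\lambda\sum_v\xi_v}\le h\lambda^2n/2.$$
Choosing $\lambda=1/h$ completes the proof. ∎

## B Proof of Theorem 2

**The construction.** Let $I$ be a uniformly random independent set of $G$, and let $(\varepsilon_v)$ be independent fair signs, independent of $I$. Define
$$\xi_v=\begin{cases}-1&\text{if }v\in I,\\ \varepsilon_v&\text{if }v\in\Gamma(I),\\ +1&\text{otherwise.}\end{cases}$$
Fix $v$, and condition on $I\setminus\{v\}$ and on all $\varepsilon_u$ with $u\ne v$. This determines $\xi_u$ for every $u\notin\Gamma(v)\cup\{v\}$. If $I\setminus\{v\}$ contains a neighbour of $v$, then $\xi_v=\varepsilon_v$. Otherwise $v$ belongs to $I$ with conditional probability $1/2$, and $\xi_v=-1$ exactly when it does.

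In both cases $\xi_v$ is conditionally a fair sign. Hence $\xi$ is weakly $G$-dependent with mean-zero coordinates. Also, $\xi=\mathbf 1$ exactly when $I$ is empty, so $\rho=1/Z(V)$. Lemma 1 and (2) give the bounds on $n_w$.

**The Hoeffding constant.** Apply the construction to the subgraph induced by a non-empty set $W$, and put constants on the other vertices. Lemma 1 gives
$$h_w(G)\ge\frac{|W|}{2\alpha(W)\ln(n+1)}.$$
Set $q=2h_w(G)\ln(n+1)$. Every $W$ then contains an independent set of size at least $|W|/q$, and singletons show that $q\ge1$. Repeatedly removing such sets colours $G$ with at most $1+q\ln n$ colours. Thus
$$\chi_f(G)\le q\ln(en)\le2h_w(G)\ln^2(en).$$
The upper bound on $h_w$ is Theorem 1.

**The logarithm is needed.** Lovász (1979) showed that there are unit vectors $d$ and $(z_v)_{v\in V}$, with $z_u\perp z_v$ on every edge, such that the numbers $a_v=\langle d,z_v\rangle$ satisfy $\sum_va_v^2=\vartheta$. Here $\vartheta$ is the Lovász number of $G$. Alon (1994) constructed arbitrarily large graphs with $\alpha=2$ and $\vartheta=\Omega(n^{1/3})$.

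Let $Y_v$ be the centred loss of a fixed classifier on example $v$. For $u\neq v$, either $\langle z_u,z_v\rangle=0$ or $\mathbb EY_uY_v=0$. Therefore
$$\mathbb E\Big(\sum_va_v^2Y_v\Big)^2=\mathbb E\Big\langle d,\sum_va_vY_vz_v\Big\rangle^2\le\mathbb E\Big\|\sum_va_vY_vz_v\Big\|^2\le\frac\vartheta4.$$
The empirical risk with weights $a_v^2/\vartheta$ is thus unbiased, with variance at most $1/(4\vartheta)$. Bounding the largest of $N$ deviations by their Euclidean norm shows that its minimiser has expected excess risk at most $\sqrt{N/(4\vartheta)}$. Hence $n_w(G)\ge\ln(\vartheta/16)$. ∎

## C Proof of Theorem 3

**Independent sets and cliques.** Encode a triple by the vector in $\mathbb F_2^{3t}$ that marks its three coordinate values. The vectors of an independent set have odd weight and pairwise even intersections. Their Gram matrix over $\mathbb F_2$ is the identity, so they are linearly independent. Hence $\alpha\le3t$ and $\chi_f\ge n/\alpha\ge t^2/3$.

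The sets $\{(i,a,a+b\bmod t):1\le a\le t\}$, indexed by $(i,b)$, partition the vertices into $t^2$ cliques of size $t$. Place a common variable, uniform on $\{-\lambda/2,\lambda/2\}$, on one clique and zeros elsewhere. Then $\ln\cosh(t\lambda/2)\le h_s(G_t)\,t\lambda^2/8$, and letting $\lambda\to0$ gives $h_s(G_t)\ge t$.

**The upper bound on $h_s$.** Let $X$ be strongly $G_t$-dependent and put $Y_v=X_v-\mathbb EX_v$, so that $|Y_v|\le c_v$. If $c_v>1/(2t)$, then $Y_v\le2tc_v^2\le\frac{17t}8c_v^2$ always. Such coordinates can be bounded separately and replaced by zero. We may therefore assume that $c_v\le1/(2t)$ for all $v$.

For a permutation $\pi$ of $\{1,\dots,t\}$, define
$$T_i(\pi)=t\sum_{a=1}^tY_{(i,a,\pi(a))}.$$
If $i\ne i'$, the triples $(i,a,\pi(a))$ and $(i',a',\pi(a'))$ agree in two coordinates when $a=a'$ and in none otherwise. They are never adjacent. By strong dependence, $T_1(\pi),\dots,T_t(\pi)$ are mutually independent for each fixed $\pi$.

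Let $\pi$ be uniform, so that $\sum_vY_v=\mathbb E_\pi\sum_iT_i(\pi)$. Hölder's inequality, independence and the concavity of the logarithm give, in that order,
$$\ln\mathbb E_Ye^{\sum_vY_v}\le\mathbb E_\pi\ln\mathbb E_Ye^{\sum_iT_i(\pi)}=\sum_i\mathbb E_\pi\ln\mathbb E_Ye^{T_i(\pi)}\le\sum_i\ln\mathbb E_Y\mathbb E_\pi e^{T_i(\pi)}.\tag{3}$$

The permanent inequality of Carlen et al. (2006) states that, for non-negative functions $f_1,\dots,f_t$,
$$\mathbb E_\pi\prod_{a=1}^tf_a(\pi(a))\le\prod_{a=1}^t\Big(\frac1t\sum_{b=1}^tf_a(b)^2\Big)^{1/2}.$$
Apply it with $f_a(b)=\exp(tY_{(i,a,b)})$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\frac1t\sum_bf_a(b)^2\le\exp\Big(2\sum_bY_{(i,a,b)}+4t\sum_bc_{(i,a,b)}^2\Big).$$
Writing $V_i$ for the triples with first coordinate $i$, we obtain
$$\mathbb E_\pi e^{T_i(\pi)}\le\exp\Big(\sum_{v\in V_i}Y_v+2t\sum_{v\in V_i}c_v^2\Big).$$
The second coordinate is a proper $t$-colouring of $V_i$. By Theorem 1, the $i$th term on the right of (3) is at most $(t/8+2t)\sum_{v\in V_i}c_v^2$. Summing over $i$ proves $h_s(G_t)\le17t$.

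**The minimax excess risk.** The upper bound follows from (1), and it implies $n_s(G_t)\ge t^2/576$.

For the lower bound we use the duplication reduction that Gouk et al. (2022, Lemma 1) apply to domain generalisation. Draw $t^2$ independent examples and copy each across one clique of the partition above. The result is strongly $G_t$-dependent, so a learner for it yields a learner for $t^2$ independent examples.

A class of size $N$ can have VC dimension $d=\lfloor\log_2N\rfloor$. With $m$ independent examples, the minimax excess risk of such a class is at least a universal constant times $\min\{1,\sqrt{d/m}\}$ (Anthony and Bartlett, 1999, Chapter 5). Taking $m=t^2$ gives the lower bound.

Finally, copying independent fair signs across the same cliques gives $\rho=2^{-t^2}$ in Lemma 1, so $n_s(G_t)=O(t^2)$. ∎

## D Proof of Theorem 4

Call a vertex set *disconnected* if it induces at least two connected components. We will construct a random set from a Poisson intensity that places some mass on the whole of $V$. That mass creates forbidden dependencies on disconnected sets, so we cancel it there using signed terms. Each term is supported on a union of two simpler sets. Giving those sets enough intensity of their own keeps all probabilities non-negative.

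### D.1 A rank function

Put $\Phi(W)=\log_2Z(W)$ and $\phi=\Phi(V)$. Then
$$1\le\phi\le\min\{n,\ \alpha\log_2(n+1)\}.\tag{4}$$
Define $r(\emptyset)=1$ and, for non-empty $W$,
$$r(W)=-2\phi\ln\Big(1-\frac{\Phi(W)}{2\phi}\Big).$$
Non-empty sets have $r(W)\ge\Phi(W)\ge1$. Thus $r$ is monotone under inclusion and takes values in $[1,2\phi]$.

Write $\tau(A)=\Phi(A)/(2\phi)$. A vertex $b\notin A$ is *heavy for $A$* if
$$Z(A\setminus\Gamma(b))<(1-\tau(A))\,Z(A).$$

**Lemma 2.** *Let $A$ and $B$ be disjoint and non-empty. If no vertex of $B$ is heavy for $A$, then $r(A)+r(B)\le r(A\cup B)$.*

*Proof.* Let $I$ be a uniformly random independent subset of $A$, and put $B_I=B\setminus\Gamma(I)$. Each $b\in B$ lies in $B_I$ with probability $Z(A\setminus\Gamma(b))/Z(A)\ge1-\tau(A)$. Counting independent sets by their intersection with $A$ gives $Z(A\cup B)=Z(A)\,\mathbb EZ(B_I)$. By Jensen's inequality,
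$$\Phi(A\cup B)\ge\Phi(A)+\mathbb E\,\Phi(B_I).$$

Let $J$ be a uniformly random independent subset of $B$, so that its entropy in bits is $H(J)=\Phi(B)$. For each fixed $B'\subseteq B$, we have $H(J\cap B')\le\Phi(B')$. Shearer's entropy inequality (Chung et al., 1986) states that the average of $H(J\cap B')$ is at least $pH(J)$ under any distribution on $B'$ that includes each element with probability at least $p$. Hence
$$\Phi(A\cup B)\ge\Phi(A)+(1-\tau(A))\,\Phi(B).$$
Equivalently, $1-\tau(A\cup B)\le(1-\tau(A))(1-\tau(B))$. Taking logarithms proves the claim. ∎

### D.2 An identity on disconnected sets

**Lemma 3.** *Let $K=(2n+1)^{2+2\phi\ln\phi}$. For every non-empty $W\subseteq V$, there is a list of at most $K$ triples $(\sigma_j,A_j,B_j)$, with $\sigma_j\in\{-1,1\}$ and $A_j,B_j\subseteq W$, such that*

1. *$r(A_j)+r(B_j)\le r(W)$ for every $j$;*
2. *$\mathbf 1[S\subseteq W]=\sum_j\sigma_j\mathbf 1[S\subseteq A_j\cup B_j]$ for every disconnected $S\subseteq V$.*

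*Proof.* Fix an ordering of $V$. The following decision tree makes membership queries to a non-empty set $S\subseteq W$. It begins with $A=W$ and $B=F=\emptyset$.

- Query the vertices of $A$ in order, deleting those not in $S$, until some $u\in S$ is found. Add $u$ to $F$, and move $u$ and $\Gamma(u)\cap A$ from $A$ to $B$.
- While some vertex of $B$ is heavy for the current $A$, query the first such vertex $b$. If $b\notin S$, delete it from $B$. If $b\in S$, add it to $F$ and move $\Gamma(b)\cap A$ from $A$ to $B$.

Vertices of $F$ have no neighbours left in $A$, so they are never heavy. No vertex is queried twice, and the procedure terminates.

Consider a leaf with final state $(F,A,B)$. The positive answers were given on $F$ and the negative ones on $W\setminus(A\cup B)$. The inputs that reach this leaf are therefore exactly those with
$$F\subseteq S\subseteq A\cup B.$$
In particular, the input $S=F$ reaches it, so $F$ determines the leaf.

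By construction, $F$ is connected and $F\subseteq B\subseteq F\cup\Gamma(F)$. If $A$ is empty, every input reaching the leaf is connected. If $A$ is non-empty, the stopping rule and Lemma 2 give $r(A)+r(B)\le r(W)$.

We next bound $|F|$. A positive answer in the loop lowers $\Phi(A)$ by at least $-\log_2(1-\tau(A))\ge\Phi(A)/(2\phi)$. It can occur only while $A$ is non-empty, and so only while $\Phi(A)\ge1$. If there are $k\ge1$ such answers, then $1\le\phi\,e^{-(k-1)/(2\phi)}$. Hence $|F|\le2+2\phi\ln\phi$.

Every disconnected $S\subseteq W$ reaches exactly one leaf, and that leaf has $A\ne\emptyset$. Inclusion–exclusion gives
$$\mathbf 1[F\subseteq S\subseteq A\cup B]=\sum_{U\subseteq F}(-1)^{|U|}\,\mathbf 1[S\subseteq A\cup(B\setminus U)].$$
We list the triple $((-1)^{|U|},A,B\setminus U)$ for each leaf with $A\neq\emptyset$ and each $U\subseteq F$. The first property follows from the monotonicity of $r$. The second follows by summing over leaves when $S\subseteq W$, and both sides vanish otherwise.

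Each pair $(F,U)$ can be encoded by $\lfloor2+2\phi\ln\phi\rfloor$ symbols, where a symbol is either a blank or a vertex together with one bit. There are therefore at most $K$ triples. ∎

### D.3 Signed intensities

For a function $\kappa:2^V\to\mathbb R$, define
$$\psi_\kappa(S)=\sum_{T:\,T\cap S\ne\emptyset}\kappa(T).$$
We call $\kappa$

- *admissible* if there is a random set $R\subseteq V$ with $\Pr(R\cap S=\emptyset)=e^{-\psi_\kappa(S)}$ for all $S$;
- *local* if $\sum_{T\supseteq S}\kappa(T)=0$ for every disconnected $S$.

Locality is a linear condition. A sum of admissible functions is admissible, as can be seen by taking the union of independent random sets. Let $\delta_T$ be the function equal to one at $T$ and zero elsewhere. For $a\ge0$, the function $a\delta_T$ is admissible: take $R=T$ with probability $1-e^{-a}$, and $R=\emptyset$ otherwise.

**Lemma 4.** *If $\kappa$ is admissible and local, the indicator vector of $R$ is strongly $G$-dependent.*

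*Proof.* By inclusion–exclusion,
$$\psi_\kappa(S)=\sum_{\emptyset\ne U\subseteq S}(-1)^{|U|+1}\sum_{T\supseteq U}\kappa(T).$$
Only connected sets $U$ contribute. Let $S_1$ and $S_2$ be disjoint, with no edge between them, and take any $S_1'\subseteq S_1$ and $S_2'\subseteq S_2$. A connected subset of $S_1'\cup S_2'$ lies in one of the two parts, so
$$\psi_\kappa(S_1'\cup S_2')=\psi_\kappa(S_1')+\psi_\kappa(S_2').$$
The events $\{R\cap S_1'=\emptyset\}$ and $\{R\cap S_2'=\emptyset\}$ are therefore independent. For each $i$, the events $\{R\cap S_i'=\emptyset\}$ are closed under intersection and generate $\sigma(R\cap S_i)$. Hence $R\cap S_1$ and $R\cap S_2$ are independent. ∎

**Lemma 5.** *Let $A,B\subseteq V$ and $a,b\in[0,1]$. For every real $c\le ab/4$, the function $a\delta_A+b\delta_B-c\,\delta_{A\cup B}$ is admissible.*

*Proof.* Put $p=1-e^{-a}\ge a/2$ and $q=1-e^{-b}\ge b/2$. Let $R$ take the values $\emptyset$, $A$, $B$ and $A\cup B$ with respective probabilities
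$$e^c(1-p)(1-q),\qquad e^cp(1-q),\qquad e^c(1-p)q,\qquad1-e^c(1-pq).$$
These sum to one. The last is non-negative because $c\le pq$.

A set $S$ may meet neither of $A$ and $B$, only $A$, only $B$, or both. The probability that $R$ misses $S$ is then $1$, $e^{c-a}$, $e^{c-b}$ or $e^{c-a-b}$ respectively, as required. ∎

### D.4 The construction

Set
$$\epsilon=\tfrac18(4K)^{-2\phi},\qquad w(W)=4\epsilon^{r(W)},$$
so that $w(W)\le4\epsilon\le1$. Define $\kappa_\emptyset=w(\emptyset)\delta_\emptyset$. For non-empty $W$, take the triples of Lemma 3 and define
$$\kappa_W=w(W)\Big(\delta_W-\sum_j\sigma_j\delta_{A_j\cup B_j}\Big)+\sum_j\big(\kappa_{A_j}+\kappa_{B_j}\big).\tag{5}$$
All ranks are at least one, so $r(A_j),r(B_j)\le r(W)-1$ and the recursion terminates. We verify three properties by induction on the rank. Each is immediate for $W=\emptyset$.

*(i) $\kappa_W$ is local.* The first bracket in (5) is local by the second property in Lemma 3. The remaining terms are local by induction.

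*(ii) $\kappa_W'=\kappa_W-w(W)\delta_W$ is admissible.* Rearranging (5),
$$\kappa_W'=\sum_j\Big(\big[w(A_j)\delta_{A_j}+w(B_j)\delta_{B_j}-\sigma_jw(W)\delta_{A_j\cup B_j}\big]+\kappa_{A_j}'+\kappa_{B_j}'\Big).$$
The first property in Lemma 3 gives $w(W)\le w(A_j)w(B_j)/4$. Each square bracket is thus admissible by Lemma 5, and the other terms are admissible by induction.

*(iii) $\|\kappa_W\|_1\le4\epsilon(4K)^{r(W)}$.* From (5) and the induction hypothesis,
$$\|\kappa_W\|_1\le4\epsilon(1+K)+2K\cdot4\epsilon(4K)^{r(W)-1}\le4\epsilon(4K)^{r(W)}.$$

By (ii), the function $\kappa_V=w(V)\delta_V+\kappa_V'$ is admissible. Its random set $R$ can be taken to be the union of independent sets associated with the two summands, so
$$\Pr(R=V)\ge1-e^{-w(V)}\ge w(V)/2\ge\epsilon^{2\phi}.$$
By (i) and Lemma 4, the indicator vector of $R$ is strongly $G$-dependent. By (iii), every vertex satisfies
$$\Pr(v\in R)=1-e^{-\psi_{\kappa_V}(\{v\})}\le\|\kappa_V\|_1\le1/2.$$

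Now add each vertex to $R$ independently, with the probability that raises its marginal to exactly $1/2$. This preserves strong dependence and cannot decrease $\Pr(R=V)$. Let $\xi_v=1$ for $v\in R$ and $\xi_v=-1$ otherwise. Then
$$\ln\frac1{\Pr(\xi=\mathbf 1)}\le2\phi\big(\ln8+2\phi\ln(4K)\big)=O\big(\phi^3\ln(2\phi)\ln n\big).$$
By (4), this is $O(\alpha^3\ln^5n)$. The bounds on $n_s(G)$ and $h_s(G)$ follow from Lemma 1. ∎
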